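# $k$-Nearest Neighbor Entropy Estimation on Hyperspheres of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $k$-nearest neighbor (knn) entropy estimator for hyperspherical data is known to be asymptotically unbiased and consistent for a fixed density in a fixed dimension. Here the density $f$, the dimension $p$ and $k=o(n)$ may all depend on the sample size $n$, and no smoothness is required. Suppose that $p\to\infty$, and that either the log-density relative to the uniform law is uniformly integrable or a Rényi divergence of fixed order above one from that law is $o(\sqrt p)$. The estimator is then shown to approach the cross entropy between $f$ and an explicit heat-kernel smoothing of $f$. This gives a necessary and sufficient condition for asymptotic unbiasedness and for consistency. The limit formula can fail if $o(\sqrt p)$ is relaxed to $O(\sqrt p)$. Under uniform integrability, the condition is also sufficient in bounded dimension. For von Mises-Fisher models with $p\to\infty$ and $\kappa=o(p^{3/4})$, consistency holds exactly when $\kappa^2(k/n)^{4/(p-1)}/p\to0$.

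**Keywords:** hyperspherical distribution; high dimension; differential entropy; cross entropy; heat semigroup; $k$-nearest neighbor

## 1. Introduction

Let $\sigma$ be the uniform probability on the unit hypersphere $\mathbb S^{p-1}$, let $S_p$ be the surface area of the hypersphere, and put $d=p-1\ge1$. We take all densities with respect to $\sigma$. The entropy and cross entropy relative to surface area are then
$$H(f)=\ln S_p-E_f[\ln f(X)],\qquad H(f,g)=\ln S_p-E_f[\ln g(X)],$$
and the Kullback-Leibler divergence is $KL(f\|g)=H(f,g)-H(f)$.

Nearest neighbor entropy estimation goes back to Kozachenko and Leonenko [1] and, for general $k$, to Singh *et al.* [2]. Li *et al.* [3] adapted it to the hypersphere. For fixed $p$, $f$ and $k$, they established asymptotic unbiasedness when $\ln f(X_1)$ and a logarithmic distance between $X_1$ and $X_2$ have moments of order $1+\epsilon$. With moments of order $2+\epsilon$ they obtained mean square consistency. Penrose and Yukich [4] and Leonenko *et al.* [5] treated bounded densities on manifolds. Delattre and Fournier [6] and Berrett *et al.* [7] obtained bias expansions and normal limits for smooth Euclidean densities. Bulinski and Dimitrov [8] weakened the conditions for mean square consistency. Devroye and Györfi [9] showed, for $k=1$ and bounded support in Euclidean space, that finite entropy alone gives consistency.

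In all of these results the dimension is fixed. The estimator is, however, also applied to unit vectors with many coordinates, such as learned embeddings (Sablayrolles *et al.* [10]). The cap containing the $k$ nearest neighbors may then be almost a hemisphere, and arguments based on shrinking neighborhoods do not apply.

In this paper, we determine what the estimator $H_n(f)$ of [3] converges to in that situation. Let $\rho$ be the cosine of the angular radius of a cap of $\sigma$-measure $k/n$. Let $T_\rho$ be the heat semigroup, run until it multiplies linear functions by $\rho$. If $p\to\infty$, $k/n\to0$, and one of the integrability conditions $(C_1)$, $(C_2)$ below holds, we prove that
$$H_n(f)-H(f)-KL(f\|T_\rho f)\longrightarrow0\quad\text{in mean.}\tag{1}$$
Thus $KL(f\|T_\rho f)\to0$ is necessary and sufficient for consistency. Under $(C_1)$ it is sufficient for every sequence of dimensions, and this contains Theorems 2.3 and 2.6 of [3].

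The main tool is a multiplicative comparison of cap averages with $T_\rho$ on sets of measure as small as $e^{-o(\sqrt p)}$. Its closest antecedent is Theorem 5.2 of Klartag and Regev [11], which compares averages over equators with the global mean on the same scale. We borrow their use of hypercontractivity and their passage from bilinear bounds to exceptional sets. Guruswami and Li [12] compared spherical means with the Poisson semigroup up to an additive $L^2$ error, and Liu *et al.* [13] showed that large caps flatten densities. Separating the probability content of a neighbor cap from its area, and treating the former by the Efron-Stein inequality, follows [9].

Section 2 contains the bias and consistency theorems. Section 3 treats von Mises-Fisher models and shows that the order $\sqrt p$ is sharp for (1). Section 4 concludes.

## 2. The knn Entropy Estimator and Its Limit

Let $X_1,\dots,X_n$ be *i.i.d.* with density $f$ and law $\nu$. The quantities $p$, $f$ and $k$ may depend on $n$, and we assume $\alpha:=k/n<1/2$. Let $V(\theta)$ be the $\sigma$-measure of a cap of angular radius $\theta$, and let $\phi_i$ be the angle from $X_i$ to its $k$-th nearest neighbor. With $\psi$ the digamma function, the estimator of [3] is
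$$H_n(f)=\ln S_p+\ln k-\psi(k)-\frac1n\sum_{i=1}^nL_i,\qquad L_i=\ln\frac{\alpha}{V(\phi_i)}.\tag{2}$$

Fix $q\ge1$. We use one or the other of the following conditions:

$(C_1)$: $\quad\lim_{M\to\infty}\sup_nE_f[(\ln f(X))^q;\ f(X)>M]=0$;

$(C_2)$: $\quad\ln\int f^{1+\epsilon}d\sigma=o(\sqrt p)$ for some fixed $\epsilon>0$.

Condition $(C_2)$ does not involve $q$, and it allows $\ln S_p-H(f)\to\infty$.

Inner products and norms $\|\cdot\|_m$ of functions refer to $\sigma$. For random variables we write $\|Y\|_{(m)}=(E|Y|^m)^{1/m}$. The letters $c,C$ denote positive absolute constants, and subscripts indicate any further dependence.

Let $g_\ell$ be the component of $g$ in the spherical harmonics of degree $\ell$, and put $a_\ell=\ell(\ell+d-1)/d$. Then $\Delta g_\ell=-da_\ell g_\ell$. For $0<r\le1$, the heat operator $T_r=\exp\{d^{-1}\ln(1/r)\Delta\}$ is a symmetric Markov operator that multiplies $g_\ell$ by $r^{a_\ell}$. The hypercontractive inequality of Mueller and Weissler [14] states that
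$$\|T_{\sqrt r}\,g\|_2\le\|g\|_{1+r}.\tag{3}$$
Define $\theta_u$ by $V(\theta_u)=e^{-u}$, and set
$$u_0=\ln(1/\alpha),\qquad\rho=\cos\theta_{u_0},\qquad w=\rho\sqrt d,\qquad T=T_\rho.$$
Finally, $B_vg(x)$ is the $\sigma$-average of $g$ over the cap of measure $v$ with pole $x$.

### 2.1. Cap Averages and the Heat Semigroup

**Lemma 2.1.** *We have $V(\theta)\le2^dV(\theta/2)$. For $u,u'\ge\ln2$,*

*(a) $|\ln\sin\theta_u-\ln\sin\theta_{u'}|\le|u-u'|/d$;*

*(b) $e^{-u/d}\le\sin\theta_u\le(\pi d)^{1/d}e^{-u/d}$;*

*(c) $\min(u,d)/16-C\le d\cos^2\theta_u\le2u$.*

*Proof.* The function $V(\theta)$ is proportional to $\int_0^\theta\sin^{d-1}t\,dt$, so the first claim follows from $\sin2t\le2\sin t$. For $\theta<\pi/2$,
$$\frac{\sin^d\theta}{d}\le\int_0^\theta\sin^{d-1}t\,dt\le\frac{\sin^d\theta}{d\cos\theta}.\tag{4}$$
The upper bound gives $V'/V\ge d\cot\theta$, and hence (a). Taking $u'=\ln2$ gives the lower bound in (b) and the upper bound in (c). The lower bound in (4) gives the rest of (b).

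The lower bound in (c) is trivial unless $d\ge16$ and $r:=\cos\theta_u\le1/4$. In that case, on $[r,r+d^{-1/2}]$, the density of a coordinate under $\sigma$ is at least $c\sqrt d\,(1-t^2)^{d/2}\ge c\sqrt d\,e^{-2dr^2-2}$. Thus $u\le2dr^2+C$. □

Averaging over the points at angle $\theta$ multiplies $g_\ell$ by $G_{a_\ell}(\theta)$, where $G_a$ is the regular solution of
$$G''+(d-1)\cot\theta\,G'+da\,G=0,\qquad G(0)=1.\tag{5}$$
Its hypergeometric series in $\sin^2(\theta/2)$ shows that $G_a(\theta)$ is entire in $a$. Consequently $B_{e^{-u}}$ has multipliers $E[G_{a_\ell}(\theta_{u+\xi})]$, where $\xi$ is a standard exponential variable.

**Lemma 2.2.** *Let $0<\theta<\pi/2$ and $r=\cos\theta$.*

*(a) If $a\in\mathbb C$ and $(2|a|+1)\tan^2\theta\le d/4$, then*
$$|G_a(\theta)r^{-a}|\le\exp\Big\{\frac{|a|(2|a|+1)(1-r^2)^2}{dr^2}\Big\}.$$

*(b) If $a\ge1$ and $r_a=(1+d/(12a))^{-1/2}$, then $r_a^a\le e^{-dr_a^2/24}$ and*
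$$|G_a(\theta)|\le r^a+2r_a^a,\qquad G_a(\theta)\ge-2e^{-dr^2/24}.$$

*Proof.* The case $a=0$ is trivial. Otherwise write $G'/G=-aR\tan\theta$ for as long as $G\ne0$. Then $R(0+)=1$, and (5) becomes
$$\big((R-1)\sin^d\theta\big)'=R(aR-1)\sin^d\theta\tan\theta.\tag{6}$$
While $|R|\le2$, integration gives $|R-1|\le2(2|a|+1)\tan^2\theta/d\le1/2$. By continuity, this bound holds and $G$ has no zero throughout the range in (a). Now
$$\ln G-a\ln r=-a\int_0^\theta(R-1)\tan t\,dt,\qquad\int_0^\theta\tan^3t\,dt\le\frac{(1-r^2)^2}{2r^2},$$
which proves (a).

The bound on $r_a^a$ follows from $\ln(1+x)\ge x/(1+x)$. The preceding argument applies up to $\theta^*=\arccos r_a$, where $\tan^2\theta^*=d/(12a)$. On that interval, (6) shows that $z=(R-1)\sin^d\theta$ satisfies $z'\ge(aR\tan\theta)z$. Hence $R\ge1$ and $0<G\le r^a$ there.

By (5), Sonine's function $G^2+G'^2/(da)$ is nonincreasing on $(0,\pi/2)$. At $\theta^*$ it is at most $2r_a^{2a}$. So for $\theta\ge\theta^*$ we have $|G|\le2r_a^a\le2e^{-dr^2/24}$. □

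**Lemma 2.3.** *For smooth $g,h\ge0$, $s>0$, an integer $j\ge1$ and $0<\eta\le1$,*
$$\Big|\sum_\ell(sa_\ell)^je^{-sa_\ell}\langle g_\ell,h_\ell\rangle\Big|\le j!\,(2/\eta)^j\,\langle g,T_{e^{-s}}h\rangle^{1-\eta}\,(\|g\|_2\|h\|_2)^\eta.$$

*Proof.* Enumerate the rotation fields $x_l\partial_m-x_m\partial_l$, $l<m$, as $\Omega_1,\Omega_2,\dots$. They are skew-adjoint, commute with $\Delta$, and satisfy $\sum\Omega_i^2=\Delta$. Put $t=s/d$, $g^*=e^{t\Delta/2}g$ and $h^*=e^{t\Delta/2}h$. The sum in the lemma equals $t^j\sum_I\langle\Omega_Ig^*,\Omega_Ih^*\rangle$, where $\Omega_I$ runs over all ordered products of $j$ fields.

Let $Y^x$ solve $dY=\sum\Omega_i(Y)\circ dW^i$ with $Y_0=x$. Itô's formula gives
$$g(Y_t^x)=g^*(x)+\sum_i\int_0^t\big(e^{(t-\tau)\Delta/2}\Omega_ig\big)(Y^x_\tau)\,dW^i_\tau.$$
Iterating this identity, as in Veretennikov and Krylov [15], shows that the $j$-th Wiener chaos component of $g(Y_t^x)$ has second moment $(t^j/j!)\sum_I(\Omega_Ig^*(x))^2$.

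By Nelson's inequality [16], for $1<m\le2$ the $j$-th chaos component of a variable $F$ has $L^2$ norm at most $(m-1)^{-j/2}\|F\|_{(m)}$. Take $m=2/(2-\eta)$. Then $m-1\ge\eta/2$ and $\|F\|_{(m)}\le\|F\|_{(1)}^{1-\eta}\|F\|_{(2)}^\eta$. By the Cauchy-Schwarz inequality, the quantity to be bounded is at most
$$j!\,(2/\eta)^j\int(g^*h^*)^{1-\eta}\big(\|g(Y_t^x)\|_{(2)}\|h(Y_t^x)\|_{(2)}\big)^\eta\,d\sigma(x).$$
Hölder's inequality and the invariance of $\sigma$ finish the proof. □

**Lemma 2.4.** *There is an absolute $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $g,h$ take values in $[0,1]$, with $Q:=\int g\,d\sigma\int h\,d\sigma\ge e^{-\delta\sqrt d}$.*

*(a) We have $\langle g,Th\rangle\le Qe^{\delta w}$. For $u\ge\ln2$, we have $\langle g,B_{e^{-u}}h\rangle\le CQe^{\delta\sqrt{2u}}$.*

*(b) If $w\ge1/\delta$, $|t|\le w$ and $v=\alpha e^{-t}$, then*
$$|\langle g,B_vh\rangle-\langle g,Th\rangle|\le C\delta\,\big(\langle g,Th\rangle+Qe^{-\delta w}\big).$$

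*Proof.* Take $\delta_0\le1/200$ and put $\gamma_\ell=\|g_\ell\|_2\|h_\ell\|_2$. By (3),
$$\sum_\ell\gamma_\ell r^{a_\ell}\le Q^{1/(1+r)}\le Qe^{\delta r\sqrt d},\qquad0<r\le1.\tag{7}$$
We also have, for $x\ge1$,
$$\sum_{a_\ell\ge x}\gamma_\ell\,r_{a_\ell}^{a_\ell}\le CQ\,(e^{-x/2}+e^{-cd}).\tag{8}$$
Indeed, write $a=a_\ell$. If $r_a\le1/2$, apply (7) with $r=2r_a$ and use $r_a\sqrt d\le4a$. This gives $\gamma_\ell r_a^a\le Q2^{-a}e^{8\delta a}\le Qe^{-a/2}$, and consecutive $a_\ell$ differ by at least one. If $r_a>1/2$, then $r_a^a\le e^{-d/96}$, and these terms are summed by (7) with $r=1$.

Lemma 2.2(b), (7) and (8) yield
$$\sum_\ell\gamma_\ell|G_{a_\ell}(\theta)|\le CQe^{\delta\sqrt d\cos\theta},\qquad\theta<\pi/2.\tag{9}$$
Since $\sqrt d\cos\theta_{u+\xi}\le\sqrt{2u}+\sqrt{2\xi}$, part (a) follows from (7) and (9).

For (b), put
$$s=(1-\rho^2)/2,\qquad A=w/s,\qquad r=\rho e^s,\qquad\rho_y=\cos\theta_{u_0+y}\quad(y\ge-w).$$
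Then $r<1$, $r\le2\rho$, $d\ge w^2$ and $u_0-w\ge w^2/2-w>\ln2$. Lemma 2.1(a) gives $|\rho_y^2/\rho^2-1|\le8s|y|/w^2$, and also
$$|\ln(\rho_y/\rho)|\le8s|y|/w^2,\qquad\rho_y\ge\rho/2,\qquad1-\rho_y^2\le4s.\tag{10}$$

Write the multiplier of $B_v$ as $\rho^a\chi(a)$, where $\chi(a)=\rho^{-a}E[G_a(\theta_{u_0+t+\xi})]$. By (10) and $w\ge200$, Lemma 2.2(a) applies for all complex $|a|\le A$. It gives
$$|\chi(a)|\le C\,E[e^{8|t+\xi|/w}]\le C.$$
Thus $\chi$ is analytic in this disk, and its Taylor coefficients satisfy $\beta_0=1$ and $|\beta_j|\le CA^{-j}$. Let $\Pi$ be its Taylor polynomial of degree $M=\lfloor w/50\rfloor$.

*Main term.* Replacing $\chi$ by $\Pi$ turns $\langle g,B_vh\rangle$ into $\sum_{j\le M}\beta_jF_j$, where
$$F_j=\sum_\ell a_\ell^j\rho^{a_\ell}\langle g_\ell,h_\ell\rangle,\qquad F_0=\langle g,Th\rangle.$$
Let $F^*=F_0+Qe^{-\delta w}$. By (3), the smooth functions $T_{\sqrt r}g$ and $T_{\sqrt r}h$ have $L^2$ norms with product at most $Qe^{2\delta w}\le F^*e^{3\delta w}$. Apply Lemma 2.3 to them with $\eta=j/(j+3\delta w)$. This gives $s^j|F_j|\le[2e(j+3\delta w)]^jF^*$. Therefore
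$$\sum_{j=1}^M|\beta_jF_j|\le CF^*\sum_{j=1}^M[2e(j/w+3\delta)]^j\le C\delta F^*,$$
because each bracket is at most $1/2$ and also at most $Cj\delta$.

*Remainder.* We must bound $\sum_\ell\gamma_\ell\rho^{a_\ell}|\chi(a_\ell)-\Pi(a_\ell)|$. For $0\le a\le A/2$ we have $|\chi-\Pi|\le C2^{-M}$, so these terms total at most $CQ2^{-M}e^{\delta w}$. For $a>A/2$ there are three contributions.

- The polynomial satisfies $\rho^a|\Pi(a)|\le C\rho^a(2a/A)^M\le C\rho^ae^{sa/25}\le Cr^ae^{-w/4}$.
- On $\{\xi\le w\}$, (10) gives $\rho_{t+\xi}\le re^{-s/2}$. Hence $|G_a(\theta_{u_0+t+\xi})|\le r^ae^{-w/4}+2r_a^a$.
- On $\{\xi>w\}$ we have $\rho_{t+\xi}\sqrt d\le w+2|t+\xi|/w\le2\xi$. By (9), this event contributes at most $CQe^{-w/2}$ to the whole sum.

Summing the first two by (7) and (8), we find that the remainder is at most $CQe^{2\delta w-cw}$. If $3\delta_0\le c/2$, this is at most $C\delta Qe^{-\delta w}$, since $w\ge1/\delta$. □

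### 2.2. Bias of $H_n$

Let $U_i$ be the $\nu$-measure of the cap of radius $\phi_i$ about $X_i$, and abbreviate $X_1,L_1,U_1$ to $X,L,U$. Given $X$, the variable $U$ is the $k$-th order statistic of $n-1$ uniform variables. Hence
$$EU=\alpha,\quad\operatorname{Var}(U/\alpha)\le1/k,\quad E\ln U=\psi(k)-\psi(n),\quad P\{|\ln(U/\alpha)|>t\}\le2e^{-t}.\tag{11}$$
The last bound is Markov's inequality, applied to $U$ and to a binomial count.

**Lemma 2.5.** *For every $p$, $f$, $n$ and $k<n/2$, there is a variable $\zeta\ge0$ such that*
$$|L|+|\ln Tf(X)|\le C\ln^+f(X)+\zeta,\qquad P\{\zeta>t\}\le Ce^{-ct}.$$

*Proof.* First,
$$\nu\{Tf>e^tf\}\le e^{-t},\qquad\nu\{Tf\le e^{-t}\}\le e^{-t}.\tag{12}$$
The first bound follows from $E_f[Tf/f]\le1$. For the second, let $F=\{Tf\le e^{-t},f\le M\}$ and $g=f\mathbf 1_F$. The multipliers of $T$ are nonnegative, so $\nu(F)^2\le\langle g,Tg\rangle\le e^{-t}\nu(F)$. Letting $M\to\infty$ proves (12), which settles the claim for $\ln Tf$.

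Next, Markov's inequality for the number of points in a cap gives, for any set $F$ and $t\ge0$,
$$P\{L\ge t,\ X\in F\}\le e^{-t}\langle f\mathbf 1_F,B_{\alpha e^{-t}}f\rangle.\tag{13}$$
For $F=D_j:=\{j\le\ln^+f<j+1\}$, the right side is at most $e^{j+1-t}$.

For the lower tail we may assume $t\ge2$ and $\alpha e^t<1$. Put $v=\alpha e^{t/2}\le e^{-t/2}$, $F=D_j\cap\{B_vf\le e^{-t/4}\}$ and $g=f\mathbf 1_F$. If $X\in D_j\setminus F$ and $L<-t$, then $U\ge\alpha e^{t/4}$, an event of probability at most $e^{-t/4}$. To bound $\nu(F)$, use Lemmas 2.2(b) and 2.1(c):
$$e^{-t/4}\nu(F)\ge\langle g,B_vg\rangle\ge\nu(F)^2-Ce^{-c\min(t,d)}e^{j+1}\nu(F).$$
Thus $\nu(F)\le Ce^{j-ct}$ for $t\le8d$.

For $t>8d$, write $v=V(\theta)$ and $v'=V(\theta/2)$. By the triangle inequality, the kernel of $vB_v$ dominates that of $v'B_{v'}^2$. Hence $\langle g,B_vg\rangle\ge2^{-d}\nu(F)^2$, and $\nu(F)\le2^de^{-t/4}\le e^{-t/8}$.

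We have shown that $P\{|L|>t,\ X\in D_j\}\le Ce^{j-ct}$. Replace $t$ by $t+2j/c$ and sum over $j\ge0$. □

**Lemma 2.6.** *Let $p\to\infty$ and $k/n\to0$, and assume $(C_1)$ or $(C_2)$. With $L^*=\ln Tf(X)-\ln(U/\alpha)$, we have $E|L-L^*|^q\to0$.*

*Proof.* *Step 1: truncation.* By Lemma 2.1(c), $w\to\infty$. We choose $\delta\to0$ and $\lambda\to\infty$ so that, with $\Lambda=\delta\sqrt d/4$,
$$\delta\ge w^{-1/2},\quad\lambda\le\Lambda,\quad E_f[(\ln f)^q;f>e^\lambda]\to0,\quad\nu\{f>e^\Lambda\}\le e^{-5\lambda}.\tag{14}$$
Under $(C_1)$, take $\delta=w^{-1/2}$ and $\lambda=\min(\Lambda,-\frac15\ln\nu\{f>e^\Lambda\})$. Under $(C_2)$, take $\lambda=d^{1/4}+(2/\epsilon)\ln\int f^{1+\epsilon}d\sigma$. Then $\nu\{f>e^t\}\le e^{-\epsilon t/2}$ for $t\ge\lambda$, so $\delta=\max\{w^{-1/2},4(1+10/\epsilon)\lambda/\sqrt d\}$ works.

Set $D=\{f\le e^\lambda\}$, $f'=\min(f,e^\Lambda)$ and $f''=f-f'$, so that $\int f''d\sigma\le e^{-5\lambda}$. By Lemma 2.5, (11) and (14),
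$$E\big[|L|^q+|L^*|^q+|\ln Tf(X)|^q;\ X\notin D\big]\to0.\tag{15}$$
From now on $n$ is large.

*Step 2: one deterministic radius.* Fix $|t|\le w$ and let $v=\alpha e^{-t}$. Outside a set $N_t$ with $\sigma(N_t)\le6e^{-3\Lambda}$,
$$|B_vf'-Tf'|\le C\delta(Tf'+e^{-\delta w}),\qquad Tf'\le e^{\delta w}.\tag{16}$$
Indeed, suppose one of these three one-sided inequalities failed on a set of measure at least $2e^{-3\Lambda}$. Let $g$ be the indicator of that set and $h=e^{-\Lambda}f'$. Then $Q\ge e^{-4\Lambda}=e^{-\delta\sqrt d}$, and we contradict Lemma 2.4.

Let $b=\min(\lambda,\sqrt w)$, so that $b\to\infty$ and $b\le\delta w$. By Markov's inequality, the part of $D$ where $B_vf''$ or $Tf''$ exceeds $e^{-3\lambda}$ has $\nu$-measure at most $2e^{-\lambda}$. Also $\nu(D\cap N_t)\le6e^{-\lambda}$, and $\nu\{Tf\le e^{-b}\}\le e^{-b}$ by (12). Therefore
$$\nu\big(D\cap\{\ln Tf>\delta w+1\}\big)\le8e^{-\lambda},\tag{17}$$
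and, with $\eta=C\delta+1/b\to0$ for a suitable $C$,
$$\nu\big(D\cap\{|\ln B_vf-\ln Tf|>\eta\}\big)\le9e^{-b}.\tag{18}$$

*Step 3: the random radius.* We have $\min(\delta w+1,2\lambda)=o(b^2)$. So (11), (12) and (17) show that $P\{X\in D,|L^*|>b^2/2\}\le Ce^{-b}$. Apply (18) at the points $t$ of $\eta\mathbb Z\cap[-b^2,b^2]$, of which there are at most $3b^3$.

The cap mass $\mathcal M(t)=\alpha e^{-t}B_{\alpha e^{-t}}f(X)$ is nonincreasing in $t$, and $\mathcal M(L)=U$. If $X\in D$ and none of the exceptional events occurs, then at every grid point
$$|\ln\mathcal M(t)-\ln U-(L^*-t)|\le\eta.$$
A grid point in $(L^*+\eta,L^*+2\eta]$ therefore exceeds $L$, and one in $[L^*-2\eta,L^*-\eta)$ is below $L$. Since $b^2\le w$,
$$P\{X\in D,\ \text{and }|L-L^*|>2\eta\text{ or }|L|>w\}\le Cb^3e^{-b}.\tag{19}$$

*Step 4: moments.* We claim that for every $m\ge1$,
$$\|\mathbf 1_D(X)\ln Tf(X)\|_{(m)}\le C_m\min(\lambda,w),\qquad\|\mathbf 1_D(X)L\|_{(m)}\le C_m\min(\lambda,w^2).\tag{20}$$
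Both bounds by $C_m\lambda$ follow from Lemma 2.5. The bound by $C_mw$ then follows from (17) and the Cauchy-Schwarz inequality.

For the bound by $C_mw^2$ we may assume $w^2<\lambda\le\sqrt d$. Lemma 2.1(c) then gives $u_0\le Cw^2$, and $L\ge-u_0$ always holds. For the upper tail, (13) and Lemma 2.4(a) with $g=h=e^{-\Lambda}f'$ give
$$P\{L\ge t,X\in D\}\le e^{-t}\big(\langle f',B_{\alpha e^{-t}}f'\rangle+1\big)\le Ce^{-t+\sqrt{2(u_0+t)}}.$$
This proves (20).

Both right sides in (20) are at most $C_mb^4$. Hence, by (11) and (19),
$$E[|L-L^*|^q;X\in D]\le(2\eta)^q+C_qb^{4q}(b^3e^{-b})^{1/2}\to0.$$
Together with (15), this proves the lemma. □

**Theorem 2.7.** *Let $p\to\infty$ and $k/n\to0$, and assume $(C_1)$ with $q=1$, or $(C_2)$. Then*
$$E[H_n(f)]-H(f)=KL(f\|T_\rho f)+o(1).$$

*Proof.* By (2), (11) and Lemma 2.6, $E[H_n(f)]=H(f,Tf)+\ln n-\psi(n)+o(1)$. Moreover $\ln n-\psi(n)\to0$. □

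### 2.3. Consistency of $H_n$

In high dimension a single observation can be a neighbor of very many others. The next bound therefore uses the expected number of such points in place of a geometric maximum. Write $[x]_J$ for $x$ clipped to $[-J,J]$.

**Lemma 2.8.** *For a measurable set $D$ and $J>0$ with $v=\alpha e^J\le1$,*
$$\operatorname{Var}\Big(\frac1n\sum_i\mathbf 1_D(X_i)[L_i]_J\Big)\le\frac{CJ^2}n\Big(1+k^2e^{2J}\int\big(B_v(f\mathbf 1_D)\big)^2d\nu\Big).$$

*Proof.* The value $[L_i]_J$ depends only on the observations in the cap of measure $v$ about $X_i$. Let $N$ count the $X_i\in D$, $i\ne1$, whose cap contains $X_1$. Given $X_1$, it is binomial with mean at most $ke^JB_v(f\mathbf 1_D)(X_1)$.

Replacing $X_1$ by an independent copy changes the average by at most $2J(1+N+N')/n$, where $N'$ has the law of $N$. The Efron-Stein inequality [17] bounds the variance by $n/2$ times the mean square of this change. □

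**Theorem 2.9.** *Let $p\to\infty$ and $k/n\to0$, and assume $(C_1)$ or $(C_2)$. Then*
$$E\,|H_n(f)-H(f,T_\rho f)|^q\to0.\tag{21}$$
*Consequently the following are equivalent:*

*(i) $E[H_n(f)]-H(f)\to0$;*

*(ii) $H_n(f)-H(f)\to0$ in probability;*

*(iii) $E|H_n(f)-H(f)|^q\to0$;*

*(iv) $KL(f\|T_\rho f)\to0$.*

*Proof.* Say that an average *concentrates* if its difference from its expectation tends to zero. By Lemma 2.6 and Theorem 2.7, it suffices to show that the averages of $\ln Tf(X_i)$ and of $\ln(U_i/\alpha)$ concentrate in $L^q$. We keep the notation of Lemma 2.6.

For the first average, the terms with $X_i\notin D$ are negligible by (15). By (20) and the Marcinkiewicz-Zygmund inequality, the centered average of the independent variables $\mathbf 1_D(X_i)\ln Tf(X_i)$ has $L^q$ norm at most $C_qw/\sqrt n$. This tends to zero because $w^2\le2\ln n$.

The second average has bounded moments of every order by (11), so concentration in $L^1$ is enough. Passing to subsequences, we may assume that $k\to\infty$ or that $k$ is constant. In the first case, (11) gives $E|\ln(U/\alpha)|\to0$.

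If $k$ is constant, apply Lemma 2.8 with $J=w$. We have $B_v(f\mathbf 1_D)\le e^\lambda$ everywhere, and $B_v(f\mathbf 1_D)\le e^w$ outside $N_{-w}$ by (16). Moreover $\nu(N_{-w})\le6e^{-2\Lambda}+e^{-5\lambda}$. The variance in Lemma 2.8 is therefore at most $Ck^2w^2e^{4w}/n$, which tends to zero since $w\le\sqrt{2\ln n}$.

By (15), (19) and (20), $E|L-\mathbf 1_D(X)[L]_w|\to0$. So the average of the $L_i$ concentrates in $L^1$. By Lemma 2.6 and the result for the first average, so does the average of the $\ln(U_i/\alpha)$.

This proves (21). The equivalences follow because $H(f,Tf)-H(f)=KL(f\|Tf)$ is deterministic. □

Under $(C_1)$, the criterion can be read from the harmonic expansion of $\sqrt f$, and it also covers bounded dimensions. Put
$$\Psi_n=\sum_{\ell\ge1}\min\Big\{1,\ \Big(\frac kn\Big)^{2/d}\frac{\ell(\ell+d-1)}d\Big\}\,\big\|(\sqrt f)_\ell\big\|_2^2.$$

**Theorem 2.10.** *Let $p=p_n\ge2$ be arbitrary, let $k/n\to0$, and assume $(C_1)$. Then $KL(f\|T_\rho f)\to0$ if and only if $\Psi_n\to0$. In that case $E|H_n(f)-H(f)|^q\to0$.*

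*Proof.* By Lemma 2.1(b), $1-\rho$ is comparable to $\alpha^{2/d}$, with absolute constants. Thus $\Psi_n$ is comparable to $\langle\sqrt f,(I-T)\sqrt f\rangle$. For a symmetric Markov operator $K$, let $Y\sim\sigma$, let $Y'$ be one $K$-step from $Y$, and put
$$\mathcal E_K=E\big(\sqrt{f(Y)}-\sqrt{f(Y')}\big)^2=2\langle\sqrt f,(I-K)\sqrt f\rangle.$$
Then
$$\max\{\|Kf-f\|_1,\ \mathcal E_K\}\le E|f(Y)-f(Y')|\le2\sqrt{\mathcal E_K}.\tag{22}$$

Suppose $\Psi_n\to0$. By (22), $Tf(X)/f(X)\to1$ in probability. Its logarithm is uniformly integrable by Lemma 2.5, $(C_1)$ and the bound $\nu\{f\le e^{-t}\}\le e^{-t}$. Hence $KL(f\|Tf)\to0$.

Conversely, suppose $KL(f\|Tf)\to0$. Pinsker's inequality gives $\|T^jf-f\|_1\le j\|Tf-f\|_1\to0$ for each fixed $j$. Let $g=\min(f,M)$. Since $x^{2j}(1-x)\le1/(2j)$ on $[0,1]$, we have $2\langle T^jg,(I-T)T^jg\rangle\le M/j$. So, for $K=T$,
$$E|f(Y)-f(Y')|\le2\|f-T^jf\|_1+2\|f-g\|_1+\sqrt{M/j}.$$
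Let $n$, then $j$, then $M$ tend to infinity. By $(C_1)$ and (22), $\Psi_n\to0$.

For the last assertion, Theorem 2.9 and a subsequence argument allow us to assume that $p$ is constant. From (4), (5) and $|G_{a_\ell}|\le1$ we obtain $1-G_{a_\ell}(\theta)\le a_\ell\ln(1/\cos\theta)$. For fixed $t$ and $K=B_{\alpha e^{-t}}$, Lemma 2.1(b) then gives $\mathcal E_K\le C_t\Psi_n$ for large $n$. By (22), $Kf(X)/f(X)\to1$ in probability.

The variables $\ln f(X)-\ln(U/\alpha)$ are tight. Step 3 of Lemma 2.6, with a fixed finite grid and $f$ in place of $Tf$, therefore shows that
$$L-\ln f(X)+\ln(U/\alpha)\to0$$
in probability. By Lemma 2.5 and $(C_1)$, this also holds in $L^q$.

The average of the $\ln f(X_i)$ concentrates in $L^q$ by truncation and $(C_1)$. For the $\ln(U_i/\alpha)$, argue as in Theorem 2.9, now using $D=\{f\le M\}$ with $M$ and $J$ fixed. For constant $k$ the variance in Lemma 2.8 is $O(1/n)$. By uniform integrability, $\sup_nE|L-\mathbf 1_D(X)[L]_J|\to0$ as $M,J\to\infty$. Equations (2) and (11) complete the proof. □

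**Remark.** For fixed $p$ and $f$, dominated convergence gives $\Psi_n\to0$ whenever $k=o(n)$. Taking $q=1$ and $q=2$ recovers Theorems 2.3 and 2.6 of [3], with $\epsilon=0$ and without their double-integral conditions. The case $q=k=1$ is the spherical counterpart of the $L^1$ result in [9].

**Corollary 2.11.** *Let $p\to\infty$ and $k/n\to0$, and assume $(C_1)$.*

*(1) If $\liminf(\ln S_p-H(f))>0$, consistency requires $\ln(n/k)/p\to\infty$.*

*(2) If $\ln(n/k)=o(p)$, then $E|H_n(f)-\ln S_p|^q\to0$.*

*Proof.* (1) Otherwise $\alpha^{2/d}$ stays away from zero along a subsequence. Along it, $\Psi_n\to0$ forces $\|\sqrt f-1\|_2\to0$. Then $E_f[\ln f]\to0$ by $(C_1)$, a contradiction.

(2) Here $\rho\to0$. The bound $\|Tf-1\|_1\le2\|f-\min(f,M)\|_1+\rho\sqrt M$ shows that $\|Tf-1\|_1\to0$. By $(C_1)$, $Tf(X)\to1$ in probability, and Lemma 2.5 gives $E_f[\ln Tf]\to0$. Now apply (21). □

## 3. Von Mises-Fisher Models

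Let $f(x)=e^{\kappa y}/Z(\kappa)$, where $y=\mu^Tx$, $\|\mu\|=1$ and $Z(\kappa)=\int e^{\kappa y}d\sigma$. Integrating $\Delta y$ and $\Delta y^2$ by parts against $f$ gives
$$d\,E_f[y]=\kappa E_f[1-y^2],\qquad p\,E_f[y^2]=1+\kappa E_f[y(1-y^2)].$$
Put $\omega=1/d+\kappa^2/d^2$. Since $(\ln Z)'=E_f[y]$, it follows that
$$E_f[y^2]\le\frac2p+\frac{\kappa^2}{p^2},\qquad\frac\kappa d(1-C\omega)\le E_f[y]\le\frac\kappa d,\qquad\frac{\kappa^2}{2d}(1-C\omega)\le\ln Z(\kappa)\le\frac{\kappa^2}{2d}.\tag{23}$$
As $Z\ge1$, we also have $\ln\int f^2d\sigma\le2\kappa^2/d$.

### 3.1. Bias and Convergence

**Corollary 3.1.** *Let $p\to\infty$, $k/n\to0$ and $\kappa=o(p^{3/4})$. Then, in $L^q$ for every $1\le q<\infty$,*
$$H_n(f)-H(f)-\frac{\kappa^2(1-\rho)^2}{2p}\to0.$$
*In particular, $H_n(f)$ is consistent if and only if $\kappa^2(k/n)^{4/(p-1)}/p\to0$.*

*Proof.* Condition $(C_2)$ holds, so it remains to compute $KL(f\|Tf)$. Put $\tau=\ln(1/\rho)$. Then $Z(\kappa)Tf(x)=E[e^{\kappa Y_\tau}]$, where
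$$dY_t=-Y_t\,dt+\sqrt{2(1-Y_t^2)/d}\;dW_t,\qquad Y_0=y.$$
We have $Y_\tau=\rho y+M_\tau$ for a martingale $M$ with
$$\langle M\rangle_\tau=\frac2d\int_0^\tau e^{-2(\tau-t)}(1-Y_t^2)\,dt\le\frac{1-\rho^2}d.$$

Changing measure by the exponential martingale of $\kappa M$ gives $E[e^{\kappa M_\tau}]=\tilde E[e^{\kappa^2\langle M\rangle_\tau/2}]$. By Girsanov's theorem, $Y$ acquires an extra drift lying in $[0,2\kappa/d]$. Hence $\tilde E[Y_t^2]\le C(y^2+\omega)$ for $t\le\tau$. Using Jensen's inequality for the lower bound, we obtain
$$\ln\big(Z(\kappa)Tf(x)\big)=\kappa\rho y+\frac{\kappa^2(1-\rho^2)}{2d}+O\Big(\frac{\kappa^2}d(y^2+\omega)\Big).$$
By (23), $KL(f\|Tf)=\kappa^2(1-\rho)^2/(2d)+O(\kappa^2\omega/d)$. The error tends to zero, as does the effect of replacing $d$ by $p$. Theorem 2.9 and Lemma 2.1(b) finish the proof. □

For example, suppose that $\kappa^2/p\to\gamma\in(0,\infty)$ and $\ln(n/k)/p\to\beta$. Then $\ln S_p-H(f)\to\gamma/2$, while the estimation error tends to
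$$\frac\gamma2\Big(1-\sqrt{1-e^{-2\beta}}\Big)^2.$$
Recovering 90% of the entropy deficit thus takes $n/k\approx e^{0.315p}$.

### 3.2. Sharpness of the Order $\sqrt p$

**Proposition 3.2.** *There is a sequence of von Mises-Fisher densities with $p\to\infty$ and $\ln\int f^2d\sigma\le2\sqrt p$ such that, for $k=1$,*
$$\limsup_{n\to\infty}\big\{E[H_n(f)]-H(f,T_\rho f)\big\}\le-\tfrac12.$$

*Proof.* Take $\kappa=d^{3/4}$. First fix $n\ge3$ and let $d\to\infty$. By (23), $d^{1/4}\mu^TX_i\to1$ in probability. The directions of the components of the $X_i$ orthogonal to $\mu$ are independent and uniform. Thus $(\sqrt d\,X_1^TX_j)_{j=2}^n$ converges in law to $(1+N_j)_{j=2}^n$, with independent standard normal $N_j$.

Let $N^*=\max_jN_j$, and let $\bar\Phi$ be the normal tail function. Then $V(\phi_1)$ converges in law to $\bar\Phi(1+N^*)$. We have $\bar\Phi(1+z)\le e^{-z-1/2}\bar\Phi(z)$ and $E\ln\bar\Phi(N^*)=\psi(1)-\psi(n)$. Fatou's lemma, applied to $-\ln V(\phi_1)\ge0$, gives
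$$\limsup_{d\to\infty}\{E[H_n(f)]-\ln S_p\}\le\ln n-\psi(n)-E[N^*]-\tfrac12.$$

On the other hand, $\rho\sqrt d\to z_n:=\bar\Phi^{-1}(1/n)$. By Jensen's inequality, (3) and (23),
$$E_f[\ln Tf]\le\ln\langle f,Tf\rangle\le2\ln\int f^{1+\rho}d\sigma\le2\rho\Big[\frac{(1+\rho)\kappa^2}d-\ln Z(\kappa)\Big]\to z_n.$$
Hence
$$\limsup_{d\to\infty}\{E[H_n(f)]-H(f,Tf)\}\le\ln n-\psi(n)+z_n-E[N^*]-\tfrac12.$$
For normal maxima it is classical that $E[N^*]-z_n\to0$. Choosing $d=d_n$ large enough proves the claim. □

## 4. Discussion and Conclusions

When $p\to\infty$, $k/n\to0$ and $(C_1)$ or $(C_2)$ holds, the hyperspherical knn statistic estimates the cross entropy $H(f,T_\rho f)$. Its random fluctuation vanishes and its asymptotic bias is nonnegative. The bias depends on $k$ and $n$ only through $k/n$. Asymptotic unbiasedness and consistency are then the same property, and both are equivalent to $KL(f\|T_\rho f)\to0$. Under $(C_1)$, a subexponential sample makes the estimator report the entropy of the uniform distribution, whatever the density is.

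These statements concern this estimator and are not lower bounds for all estimators. In bounded dimension we have proved only that the criterion is sufficient. Proposition 3.2 shows that the limit formula needs a correction once the Rényi divergence reaches order $\sqrt p$. We have not determined the general form of that correction.
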